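# One Network, Many Matrices: Robust Node-Capacitated Network Design with Link Costs and with Router Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the design of an undirected network with capacitated routers that must carry any one of $S$ given traffic matrices. Routes may change with the matrix, but the purchased network may not. Known algorithms for one matrix extend to this setting by losing a factor of $S$ in cost or in congestion. We show that whether this loss can be avoided depends on where the fixed costs lie.

Suppose that the costs are on links of a common capacity $q$, that router capacities are arbitrary but at least $q$, and that each request has size at most $q$. We give a randomized polynomial-time algorithm with expected cost $O(\log^7 n)$ times the optimum and congestion $O(\log n)$, for every $S$. The congestion is $4$ if each matrix has a single sink.

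If the costs are on routers, then even a cost ratio of $2^{\log^{1-\epsilon}n}$ cannot be combined with congestion $S^{1-\epsilon}$, unless NP has randomized quasi-polynomial-time algorithms. So for router costs, adding all the matrices together gives nearly the best dependence of congestion on $S$.

## 1 Introduction

Switching off equipment saves energy, but it is a slow decision. Routes can be recomputed when traffic changes, while the powered network has to serve the morning peak, the evening peak and the nightly backup alike. Krishnaswamy, Nagarajan, Pruhs and Stein [19] showed that this decision can be approximated within polylogarithmic factors when the routers are the bottleneck and there is one traffic matrix. We ask what happens when there are many.

In the **Robust Node-Capacitated Network Design Problem** (RNC) we are given a simple undirected graph $G=(V,E)$ on $n$ vertices, a number $q$, and matrices $D_1,\dots,D_S$. A *matrix* is an explicit list of requests $(s_i,t_i,d_i)$ with $s_i\ne t_i$ and $0<d_i\le q$. A *routing* assigns one path to each request. The *load* of a link (edge) or router (vertex) is the total size of the requests whose paths contain it. We must buy a cheapest subgraph in which each matrix, taken on its own, has a routing within capacity. There are two versions.

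- **Link costs.** Link $e$ has cost $c_e\geq 0$ and capacity $q$. Router $v$ has a capacity $u_v^j\in[q,\infty]$, which may depend on the matrix $D_j$. If all routers have capacity $q$, the link capacities are redundant.
- **Router costs.** Router $v$ has cost $c_v\geq 0$ and capacity $q$, and we buy an induced subgraph. A sink common to all requests has zero cost and infinite capacity. For $S=1$ these are the problems of [19].

A solution has *congestion* $\beta$ if each matrix can be routed in it with all capacities multiplied by $\beta$. We compare its cost with the cost $\mathsf{Opt}$ of a best solution with congestion $1$, which we assume exists.

The algorithms of [19] can be applied in two ways. Solving each matrix separately multiplies the cost ratio by $S$. Adding the matrices together, with capacity $Sq$, multiplies the congestion by $S$. For unit requests and uniform capacities, the second method gives cost $O(\log^5 n)\,\mathsf{Opt}$ and congestion $O(S\log^{12}n)$. To our knowledge, no polylogarithmic guarantee for unbounded $S$ was known in either version. We obtain one for link costs.

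**Theorem 1** *There is a randomized polynomial-time algorithm for RNC with link costs whose output has expected cost $O(\log^7 n)\,\mathsf{Opt}$ and, with probability at least $1-1/n$, congestion $O(\log n)$.*

**Theorem 2** *If the requests within each matrix share a sink, which may differ between matrices, then the congestion in Theorem 1 is at most $4$.*

Both theorems come from a rounding algorithm that never looks at the traffic or at the router capacities. It turns a fractional purchase of links into one subgraph that carries every matrix that the fractional purchase could carry, under every choice of router capacities (Theorem 11). For router costs, the situation is the opposite.

**Theorem 3** *Fix $\epsilon\in(0,1)$. Unless NP has randomized quasi-polynomial-time algorithms, no polynomial-time algorithm for RNC with router costs achieves cost $2^{\log^{1-\epsilon}n}\,\mathsf{Opt}$ with congestion $S^{1-\epsilon}$. This holds with $q=1$, unit requests, one sink common to all matrices, and $S=n^{\Omega_\epsilon(1)}$. It holds even if the algorithm may split flows.*

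Thus the single-matrix theorems of [19] have no polylogarithmic extension to many matrices. In particular, Theorem 1 cannot be generalized to include them.

Our rounding also applies to speed scaling. Consider links of capacity $q$ that draw power $c_e$ unless they are switched off. Routers have no capacity limit, stay on, and draw power $\xi_v(\sigma+f^\alpha)$ at load $f$. Matrix $D_j$ occurs with probability $p_j$. We choose one set of links and a routing for each matrix, to minimize the expected total power.

**Theorem 4** *For fixed $\alpha>1$ and $\sigma\ge q^\alpha$, this problem has a randomized polynomial-time $O(\log^7n+\log^\alpha n)$-approximation with link congestion $O(\log n)$. The guarantees hold with constant probability.*

To see the difficulty in Theorem 1, suppose that a fractional solution consists of a fully purchased star together with many long paths of tiny value. The star makes all vertices well connected, so a rounding scheme that only tracks edge cuts may discard the paths. But the center of the star carries only $q$ units. A matrix may need the paths, and their links are useful only if they are bought together. Different matrices can exhaust different hubs and expose different weakly connected structures. One rounding must be right for all of them.

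### 1.1 Additional Related Results

For a single matrix and uniform link capacities, polylogarithmic bicriteria algorithms are due to Andrews, Antonakopoulos and Zhang [2] and Antoniadis et al. [3]. The latter introduced *hallucination*, in which a random sample of requests is inflated to full size. The closest work to ours is [19], which extends this approach to routers. Its journal version improves the exponents, again for one matrix.

Design for many matrices is well studied when link capacity is bought at a linear price; see [1]. Switching off links without knowing the traffic is studied in [17]. For link capacities, Räcke's trees [22] handle all matrices at once. For router capacities, oblivious routing has a polynomial lower bound [15], so that approach does not apply directly.

RNC with link costs contains vertex-connectivity survivable network design. A requirement of $r$ between $s$ and $t$ becomes a matrix of $r$ unit requests in which only $s$ and $t$ are uncapacitated. That problem is $2^{\log^{1-\epsilon}n}$-hard to approximate [18], so Theorem 1 needs some congestion. It has an $O(k^3\log n)$-approximation when requirements are at most $k$ [9]. Relaxed connectivity is also known to help in online edge-connectivity design [16].

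We build on several ideas from survivable design. Chalermsook, Grandoni and Laekhanukit [6] combined Räcke's trees with the rounding of Garg, Konjevod and Ravi [13]. Chen, Laekhanukit, Liao and Zhang [8] handled edge faults by taking a union bound over the few components that the faults create; see also [7]. The use of a hierarchy of low-degree trees to control vertex faults comes from Duan and Pettie [11].

### 1.2 Overview of Technical Results

Deleting one router from a fractional solution can change its structure everywhere. We first show how to localize this effect. We buy a cheap tree of maximum degree three, called a *spine*, whose removal leaves parts of at most half the size with little fractional capacity between them. We then recurse on the parts. The spine grows like a depth-first search, and its cost is bounded by a ball-packing argument in the spirit of the nearest-neighbor heuristic [25].

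A set of $m$ special routers meets only $O(m\log n)$ clusters of this hierarchy. Cutting these clusters off from their siblings loses little flow, and deleting the routers breaks their spines into $O(m\log n)$ pieces. So there are only $n^{O(m)}$ relevant cuts. Tree rounding crosses each of them except with probability $n^{-\Omega(m)}$.

This handles cuts with few terminals. A cut violated by a matrix can involve a huge number of tiny requests, and here we use hallucination, though only in the analysis. A random sample of those requests yields a witness with few terminals. Hence all matrices satisfy the cut condition within a factor of three, and routings follow.

For Theorem 3 we build routers that act as filters. The sources of a matrix form a subcube. They reach distinct routers of the intended type, but collide heavily on routers of every other type. This forces each matrix to use one prescribed constraint of a Label Cover instance.

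## 2 Rounding That Survives Router Deletions

In this section $G$ has $n\ge2$ vertices, edge costs $c\geq 0$ and edge capacities $y>0$. Vertices are uncapacitated. We write $c\cdot y=\sum_e c_ey_e$.

**Theorem 5** *A randomized polynomial-time algorithm finds a subgraph $H$ of expected cost $O(\log^6 n)\,c\cdot y$ such that the following holds with probability at least $1-1/n$. Let $A,B,Z\subseteq V$ be any pairwise disjoint sets with $A,B\neq\emptyset$. If $G-Z$ carries an $A$–$B$ flow of value $|A|+|B|+|Z|$, then $H-Z$ contains an $A$–$B$ path.*

### 2.1 Roadmap

Section 2.2 builds the clusters and their spines. Section 2.3 gives a sampling procedure on trees. Section 2.4 applies it to an auxiliary graph for each cluster, and Section 2.5 proves that the result has the required paths.

### 2.2 Clustering

**Lemma 6** *Let $G'$ be a graph on $\nu\geq 1$ vertices with costs $c$ and capacities $y$, and let $\Delta>0$. In polynomial time we can find a tree in $G'$ with a nonempty vertex set $K$, and a partition of $V(G')\setminus K$, such that:*

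*(i) the tree has maximum degree at most three and cost $O(\log 2\nu)\,c\cdot y/\Delta$;*

*(ii) each part has at most $\nu/2$ vertices;*

*(iii) the edges leaving any part in $G'-K$ have total capacity at most $\Delta$.*

**Proof:** We maintain a growing set $K$ and a shrinking set $X$ disjoint from it. To *clean* $X$, repeat the following step while possible. Find two vertices of $X$ that are separated in $G'-K$ by a cut of capacity at most $\Delta$, record the side with fewer vertices, and remove that side from $X$. After cleaning, every cut of $G'-K$ separating two vertices of $X$ has capacity more than $\Delta$. Cleaning never empties a nonempty set.

Let $K_0=\emptyset$, and let $X_0$ be the result of cleaning $V(G')$. Choose $v_1\in X_0$ and put $K_1=\{v_1\}$. Write $G_i=G'-K_i$. For $i=1,2,\dots$ do the following.

1. Obtain $X_i$ by cleaning $X_{i-1}\setminus K_i$ in $G_i$. Stop if $X_i=\emptyset$.
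2. Find a cheapest path in $G_{i-1}$ from $K_i\setminus K_{i-1}$ to $X_i$, with only its first vertex in $K_i$. Call its cost $r_i$ and its last vertex $v_{i+1}$.
3. Add the path to the tree, and add its vertices to $K_i$ to form $K_{i+1}$.

The path exists because $v_i\in K_i\setminus K_{i-1}$, and both $v_i$ and $X_i$ lie in $X_{i-1}$. A vertex has degree at most two on the path that introduces it, and only the next path can attach to it. So the result is a tree of maximum degree at most three.

To bound its cost, view each edge $e$ as a segment of length $c_e$ with volume $y_e$ per unit length. Fix $r>0$. For each $i$ with $r_i\ge r$, take the open ball of radius $r/2$ around $v_i$ in $G_{i-1}$.

These balls are disjoint. Indeed, for $j>i$ we have $G_{j-1}\subseteq G_{i-1}$ and $v_j\in X_i$, so $v_j$ is at distance at least $r_i$ from $v_i$ in $G_{i-1}$. Also, each radius below $r/2$ defines a cut of $G_{i-1}$ separating $v_i$ from $v_{i+1}$. Both vertices lie in $X_{i-1}$, so the cut has capacity more than $\Delta$. Each ball therefore has volume at least $\Delta r/2$.

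The total volume is $c\cdot y$. It follows that the $k$-th largest $r_i$ is at most $2c\cdot y/(k\Delta)$. Summing over $k\le\nu$ proves (i).

At termination, remove the final set $K$ from all recorded sets. These sets cover $V(G')\setminus K$ and satisfy (ii) and (iii), since deleting vertices only removes boundary edges. They may overlap. The cut function $d$ of $G'-K$ satisfies
$$d(U\setminus U')+d(U'\setminus U)\le d(U)+d(U').$$
So if $U$ and $U'$ overlap, we can remove their intersection from one of them without increasing its boundary. This preserves the union and decreases the total size. Repeating gives a partition. □

We apply Lemma 6 recursively, starting from the cluster $V$. For a cluster $C$, the tree found in $G[C]$ is its *spine*, with vertex set $K_C$, and the parts are its *children*. Each vertex lies on exactly one spine. There are at most $h=\lfloor\log_2n\rfloor+1$ levels, and clusters on one level are disjoint. So all spines together cost $O(\log^2n)\,c\cdot y/\Delta$.

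Let $\widehat K_C$ be the union of $K_{C'}$ over all clusters $C'\supseteq C$. The *local graph* $G_C$ consists of the edges with one end in $C$ and the other in $C\cup\widehat K_C$, where every end lying in $\widehat K_C$ is replaced by a private *copy* of degree one. Edges keep their capacities. Thus a path in $G_C$ may begin or end at a copy, but never passes through one.

Each local graph has at most $n^2$ vertices. Local graphs on one level are edge-disjoint, so each edge of $G$ appears in at most $h$ of them.

### 2.3 Rounding on Trees

**Theorem 7 (Räcke [22])** *Given a graph on $\nu$ vertices with capacities $y$, one can sample in polynomial time a forest $T$ with at most $2\nu$ nodes and edge capacities $z$, as follows. Nodes of $T$ are mapped to vertices, and each vertex is identified with one node that maps to it. Each edge $f$ of $T$ is mapped to a walk $\pi_f$ between the images of its ends. Moreover:*

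*(i) for all disjoint vertex sets $A,B$, the maximum $A$–$B$ flow in $T$ is at least that in the graph;*

*(ii) for every edge $e$, $\ \mathbb E\big[\sum_{f:\,e\in\pi_f}z_f\big]\le O(\log\nu)\,y_e$.*

This form follows by treating connected components separately and suppressing unbranched paths of the trees. Let $\gamma=O(\log n)$ bound the factor in (ii) for all local graphs. Let $N$ be the power of two with $2n^2\le N<4n^2$.

The next lemma adapts the rounding of [13] and [6] to flows of any value.

**Lemma 8** *Given a forest $T$ with at most $N$ nodes and capacities $z$, one can sample an edge set $J$ in polynomial time such that:*

*(i) $\Pr[f\in J]\le O(\log^3N)\,z_f/N^2$ for every edge $f$;*

*(ii) for all disjoint node sets $A,B$ and every edge set $\Phi$, if $T-\Phi$ carries an $A$–$B$ flow of value $\phi\le N$, then $J\setminus\Phi$ contains an $A$–$B$ path with probability at least $(\phi-1/N)/(8N^2)$.*

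**Proof:** First consider a tree with root $o$ and a scale $\theta>0$. Put $p_o=1$. For $v\neq o$, let $p_v$ be the minimum of $\min(1,z_f/\theta)$ over the edges on the path from $o$ to $v$, rounded up to a power of two. Zero stays zero. Keep the edge from $v$ to its parent $v'$ independently with probability $p_v/p_{v'}$, taking $0/0=0$. Call the component of $o$ a *$\theta$-sample*. It contains $v$ with probability $p_v$, and so contains an edge $f$ with probability at most $2z_f/\theta$.

Suppose that there is a unit flow from $o$ to $A$ that avoids $\Phi$ and puts at most $\min(1,z_f/\theta)$ on each edge $f$. Let $a_v$ be the amount ending at $v\in A$. Discard amounts below $1/(2N)$. At least half of the flow remains, and every remaining endpoint has $p_v\ge1/(2N)$.

Put $Y=\sum_v (a_v/p_v)\,\mathbf 1[v\text{ is in the sample}]$. Then $\mathbb EY\ge1/2$ and
$$\mathbb EY^2=\sum_{v,v'}\frac{a_va_{v'}}{p_{\mathrm{lca}(v,v')}}.$$
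The ancestors of a remaining endpoint $v$ have at most $\log_2N+2$ different values of $p$. For each value, the flow ending in the subtree of the highest ancestor with that value is at most the value itself. Hence $\mathbb EY^2\le(\log_2N+2)\,\mathbb EY$. By Cauchy–Schwarz, the sample contains a path from $o$ to $A$ avoiding $\Phi$ with probability at least $1/(2\log_2N+4)$.

Now decompose $T$ recursively at centroids. Let $T_o$ be the tree in which node $o$ is chosen as the centroid. Each edge lies in $O(\log N)$ trees $T_o$. For every node $o$ and every power of two $\theta\in[N^{-2},N]$, select the pair $(o,\theta)$ with probability $\theta/(2N^2)$. These probabilities sum to at most one, and if no pair is selected we output $J=\emptyset$. Otherwise $J$ is the union of $4\log_2N+8$ independent $\theta$-samples of $T_o$, rooted at $o$. Summing over levels, scales and samples gives (i).

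For (ii), decompose the flow into paths, and assign each path to the first chosen centroid on it. Let $\phi_o$ be the amount assigned to $o$. These paths lie in $T_o$. They split into a flow from $o$ to $A$ and a flow from $o$ to $B$, each of value $\phi_o$.

If $\phi_o\ge N^{-2}$, there is a scale $\theta\in(\phi_o/2,\phi_o]$. Dividing either flow by $\phi_o$ gives a unit flow of the kind considered above. So when $(o,\theta)$ is selected, $J\setminus\Phi$ joins $o$ to both $A$ and $B$ with probability at least $1-2e^{-2}>1/2$. The remaining centroids account for at most $1/N$ flow. Summing $(\phi_o/2)\cdot\frac1{2N^2}\cdot\frac12$ over the others proves (ii). □

### 2.4 The Algorithm

Set $\Delta=1/(2h(1+\gamma))$ and $\kappa=\lceil4\ln(48n^5)\rceil$.

**Algorithm 1**

1. Build the cluster hierarchy with parameter $\Delta$, and add every spine to $H$.
2. For every cluster $C$, perform $8\kappa N^2$ independent *trials*. In a trial, sample a fresh forest $T$ for $G_C$ by Theorem 7, and sample $J$ from $T$ by Lemma 8. Add to $H$ the edges of $G$ corresponding to the walks $\pi_f$, $f\in J$.

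The spines cost $O(\log^4n)\,c\cdot y$. The trials of one cluster buy an edge $e$ with probability at most $O(\kappa\gamma\log^3N)\,y_e$, and $e$ belongs to at most $h$ local graphs. So $\mathbb E[c(H)]=O(\log^6n)\,c\cdot y$.

### 2.5 Proof of Theorem 5

Fix $A,B,Z$ satisfying the hypothesis, and let $m=|A|+|B|+|Z|$. Call a cluster *marked* if it meets $A\cup B\cup Z$. There are at most $hm$ marked clusters, and every ancestor of a marked cluster is marked. Let $Q$ be the union of their spines' vertex sets, so that $A\cup B\cup Z\subseteq Q$.

Deleting a vertex from a forest of maximum degree three adds at most two components. So deleting $Z$ breaks the marked spines into at most $hm+2m\le3hm$ *pieces*.

A *coloring* makes each piece red or blue, with all of $A$ red and all of $B$ blue. Suppose that $H-Z$ has no $A$–$B$ path. Coloring red exactly the pieces reachable from $A$ then gives a coloring with no red–blue path in $H-Z$. It therefore suffices to show that every coloring gets such a path. The set of colorings does not depend on the trials.

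Fix a coloring. For a marked cluster $C$, let $F_C$ be the set of edges joining a marked child of $C$ to another child of $C$. Let $F=\bigcup_CF_C$. By Lemma 6(iii),
$$\sum_{C\text{ marked}}y(F_C)\le\Delta hm.\tag{1}$$
In $G_C$, let $A_C$ be the set of copies of red vertices whose unique neighbor is not in a marked child of $C$. Define $B_C$ in the same way for blue vertices.

**Claim 9** *There are values $\phi_C\in[0,m]$ for the marked clusters, with $\sum_C\phi_C\ge m-\Delta hm$, such that $G_C$ carries an $A_C$–$B_C$ flow of value $\phi_C$.*

**Proof:** Decompose an $A$–$B$ flow of value $m$ in $G-Z$ into paths, and discard those that use $F$. By (1), at least $m-\Delta hm$ flow remains. Each remaining path contains a segment from a red vertex to a blue vertex with no interior vertex in $Q$. Choose one segment per path. We show that it corresponds to an $A_C$–$B_C$ path in some $G_C$.

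Let $C(v)$ be the smallest marked cluster containing $v$. If $v\in Q$ then $v\in K_{C(v)}$. Otherwise $v$ lies in an unmarked child of $C(v)$.

Take an edge $ab\notin F$, and let $C_0$ be the smallest marked cluster containing both ends. There are two possibilities.

- *One end, say $b$, lies in $K_{C_0}$.* Then $b\in Q$. Since $C(a)\subseteq C_0$, also $b\in\widehat K_{C(a)}$.
- *Both ends lie in children of $C_0$.* These children are unmarked. If they coincide, this follows from the minimality of $C_0$, and otherwise from $ab\notin F_{C_0}$. Hence $a,b\notin Q$ and $C(a)=C(b)=C_0$.

If the segment has interior vertices, the second case shows that they all lie in unmarked children of a single marked cluster $C$. The first case shows that both ends lie in $\widehat K_C$. If the segment is a single edge $ab$, the first case applies, and the edge joins two copies in $G_{C(a)}$. Either way we obtain the required path. □

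**Claim 10** *A trial for a marked cluster $C$ buys a red–blue path in $G-Z$ with probability at least*
$$\frac{\phi_C-\gamma\,y(F_C)-1/N}{8N^2}.$$

**Proof:** Given the sampled forest $T$, let $\Phi$ consist of its edges whose walks use $F_C$. By Theorem 7, $\mathbb E[z(\Phi)]\le\gamma\,y(F_C)$, and $T-\Phi$ carries an $A_C$–$B_C$ flow of value $\max(0,\phi_C-z(\Phi))$. By Lemma 8, with at least the stated probability the trial buys a walk in $G_C$ from $A_C$ to $B_C$ that avoids $F_C$.

Consider the marked children of $C$ together with the copies adjacent to them. The walk starts outside this set, and every edge of $G_C$ entering the set belongs to $F_C$. So the walk stays outside it.

Extract a simple path from the walk. Its interior contains no copy, because copies have degree one. Its interior therefore lies in unmarked children of $C$, which avoid $Z$. Its ends are copies of a red vertex and a blue vertex. □

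The trials are independent, and $h/N\le1/4$. By the two claims and (1), the probability that no trial buys a red–blue path in $G-Z$ is at most
$$\exp\Big(-\kappa\big(m-(1+\gamma)\Delta hm-hm/N\big)\Big)\le e^{-\kappa m/4}.$$
For each $m$, there are at most $(3n)^m2^{3hm}\le(24n^4)^m$ choices of $A,B,Z$ and a coloring. The total failure probability is at most $\sum_{m\ge1}(2n)^{-m}\le1/n$. This proves Theorem 5. □

## 3 Many Matrices with Link Costs

Scale so that $q=1$. For a distribution $f_i$ over simple $s_i$–$t_i$ paths, let $f_i(e)$ and $f_i(v)$ be the probabilities of using link $e$ and router $v$. Given $x\in[0,1]^E$ and router capacities $u$, call a matrix *$(x,u)$-feasible* if there are such distributions with
$$f_i(e)\le x_e,\qquad\sum_id_if_i(e)\le x_e,\qquad\sum_id_if_i(v)\le u_v\tag{2}$$
for all requests $i$, links $e$ and routers $v$.

**Theorem 11** *Given only $G$, $c$ and $x$, a randomized polynomial-time algorithm finds a subgraph $H$ of expected cost $O(\log^7n)\,c\cdot x$ with the following property. With probability at least $1-1/n$, simultaneously for all $u\ge1$, every $(x,u)$-feasible matrix has a routing in $H$ with congestion $O(\log n)$. The congestion is at most $4$ if the matrix has a single sink. Given the matrix and $u$, the routing can be found in polynomial time.*

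### 3.1 Roadmap

Theorems 1 and 2 follow from Theorem 11. Minimize $c\cdot x$ subject to each $D_j$ being $(x,u^j)$-feasible. In terms of edge flows this is a linear program of polynomial size. An optimal network and its routings give a feasible solution, so the value is at most $\mathsf{Opt}$. Then round $x$.

To prove Theorem 11, we first remove the link capacities. Delete links with $x_e=0$. Subdivide every other link $e$ by a router of capacity $1$, giving both halves value $x_e$ and cost $c_e$. This preserves (2), doubles $c\cdot x$, and changes $\log n$ by a constant factor. At the end we buy a link if both halves were chosen. From now on $G$ and $n$ refer to the subdivided graph, and only router loads need to be bounded.

Let $b=\max(6,\lceil2\log_2n\rceil)$. We apply Theorem 5 to $y=6bx$. The expected cost is as claimed. We condition on the event in that theorem, and everything that follows is deterministic.

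Fix $u\ge1$ and an $(x,u)$-feasible matrix. We may replace an infinite capacity by the larger of $1$ and the total demand. Section 3.2 verifies the cut condition in $H$, and Section 3.3 turns it into a routing.

### 3.2 Hallucinating a Small Witness

A *separation* of $H$ is a partition $(L,Z,R)$ of $V$ with no edge of $H$ between $L$ and $R$. It *cuts* a request unless both ends lie in $L$ or both lie in $R$.

**Lemma 12** *The requests cut by a separation $(L,Z,R)$ of $H$ have total size at most $3u(Z)$.*

**Proof:** By (2), the requests whose random path meets $Z$ with probability at least $1/2$ have total size at most $2u(Z)$. Let $I$ be the set of all other cut requests, and let $d(I)$ be their total size. Each has one end in $L$ and one in $R$. Since $|Z|\le u(Z)$, it suffices to prove $d(I)\le|Z|$.

Suppose that $d(I)>|Z|$. For $i\in I$, condition $f_i$ on avoiding $Z$. This gives a unit flow $g_i$ in $G-Z$ with
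$$g_i(e)\le2x_e,\qquad\sum_{i\in I}d_ig_i(e)\le2x_e.$$
Put $k=\max(1,|Z|)$. Draw $k$ requests independently from $I$, with probabilities $d_i/d(I)$, and let each draw send a full unit along $g_i$.

The load on $e$, divided by $2x_e$, is a sum of $k$ independent variables in $[0,1]$. Its mean is at most one. This is immediate if $Z=\emptyset$, and follows from $k<d(I)$ otherwise. By the Chernoff bound it exceeds $b$ with probability at most $2^{-b}\le n^{-2}$. So for some outcome, every edge $e$ has load at most $2bx_e$.

For this outcome, let $A\subseteq L$ and $B\subseteq R$ be the ends of the drawn requests. Tripling the flow shows that, under capacities $y$, the graph $G-Z$ carries an $A$–$B$ flow of value $3k\ge|A|+|B|+|Z|$. By Theorem 5, $H-Z$ contains a path from $L$ to $R$. This is a contradiction. □

### 3.3 From Cuts to Routes

**Single sink.** Let $t$ be the sink. For any $Z\subseteq V$, let $R$ be the component of $t$ in $H-Z$, which is empty if $t\in Z$. Let $L$ be the remaining vertices outside $Z$. By Lemma 12, the requests whose sources are outside $R$ have total size at most $3u(Z)$. By the max-flow min-cut theorem, $H$ has a fractional routing with router loads at most $3u_v$.

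Dinitz, Garg and Goemans [10] convert a single-sink flow in a directed graph into an unsplittable one in polynomial time, adding at most the largest demand to each arc. Apply this after replacing each router by an arc. The loads become at most $3u_v+1\le4u_v$.

**General matrices.** We use the vertex flow-cut argument of Feige, Hajiaghayi and Lee [12], which we include for completeness. Lemma 12 with $Z=\emptyset$ shows that each request lies within a component of $H$. Consider one component and its requests.

Give its routers lengths $\ell_v\ge0$. Let $\mathrm{dist}(s,t)$ be the least total length of the routers on an $s$–$t$ path, ends included. By linear programming duality, a fractional routing with congestion $O(\log n)$ exists if, for every $\ell$,
$$\sum_id_i\,\mathrm{dist}(s_i,t_i)\le O(\log n)\sum_vu_v\ell_v.\tag{3}$$

Let $\delta$ be the shortest-path distance when edge $vv'$ has length $(\ell_v+\ell_{v'})/2$. Then $\mathrm{dist}(s,t)=\delta(s,t)+(\ell_s+\ell_t)/2$. By (2), the endpoint terms contribute at most $\sum_vu_v\ell_v$ to the left side of (3).

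Let $g$ be any real function that is $1$-Lipschitz for $\delta$. For $\tau\in\mathbb R$, put $Z_\tau=\{v:|g(v)-\tau|\le\ell_v/2\}$. The other vertices of the component, divided according to whether $g(v)<\tau$ or $g(v)>\tau$, have no edge between them. This separation cuts request $i$ whenever $\tau$ lies between $g(s_i)$ and $g(t_i)$. Integrating Lemma 12 over $\tau$ gives
$$\sum_id_i\,|g(s_i)-g(t_i)|\le3\sum_vu_v\ell_v.$$
Bourgain's embedding [5, 20] gives a distribution over functions $g=\delta(\cdot,U)$ with $\mathbb E|g(s)-g(t)|\ge\delta(s,t)/O(\log n)$ for all $s,t$. These functions are $1$-Lipschitz, so taking expectations proves (3).

We find the fractional routing by linear programming and choose one path per request independently. Since $d_i\le1\le u_v$, Chernoff bounds keep all loads at $O(\log n)\,u_v$. This step can be derandomized [23]. This proves Theorem 11. □

## 4 Many Matrices with Router Costs

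We now prove Theorem 3. We use the standard form of Label Cover that follows from the PCP theorem and parallel repetition.

**Theorem 13 ([4, 24])** *For every integer $r\geq 1$, a 3SAT formula of size $M$ can be transformed in time $M^{O(r)}$ into a biregular bipartite graph $(U,W,\mathcal E)$, a label set $\Sigma$, and maps $\pi_{ab}:\Sigma\to\Sigma$ for $ab\in\mathcal E$, where $a\in U$ and $b\in W$. A labeling $\psi$ satisfies $ab$ if $\pi_{ab}(\psi(a))=\psi(b)$. If the formula is satisfiable, some labeling satisfies all edges. Otherwise, every labeling satisfies at most a $2^{-r}$ fraction.*

### 4.1 The Construction

The construction uses a set design in the style of Nisan and Wigderson [21]. It resembles the grid constructions of graphs with many induced matchings, as in [14].

Let $\Lambda=\max(|U|,|W|,|\mathcal E|,|\Sigma|)$, and set
$$\theta=\epsilon/4,\qquad K=\lceil4^{1/\theta}\rceil,\qquad m=\lceil\theta^{-1}\log_2(2\Lambda^2)\rceil.$$
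The fraction of words in $[K]^m$ that agree with a given word in more than $\theta m$ positions is at most $2^mK^{-\theta m}\le2^{-m}$. Since $|W|\le 2^m$, we can greedily choose a word for each $b\in W$ so that any two agree in at most $\theta m$ positions.

View the word of $b$ as a set $J_b\subseteq[m]\times[K]$. Then $|J_b|=m$, and $|J_b\cup J_{b'}|\ge(2-\theta)m$ for $b\ne b'$. Let $\Omega=\{0,1\}^{[m]\times[K]}$. For $\omega\in\Omega$, let $\omega_{-b}$ be $\omega$ with the coordinates in $J_b$ erased.

The network has four kinds of routers:

- a sink $t$, of zero cost and infinite capacity;
- a *source* $(a,\omega)$ of zero cost for each $a\in U$ and $\omega\in\Omega$;
- a *selector* $(a,\omega,\lambda)$ of cost $1/(|U|2^{Km})$ for each source $(a,\omega)$ and $\lambda\in\Sigma$;
- a *filter* $(b,\eta,\mu)$ of *type* $b$ and cost $1/(|W|2^{Km-m})$, for each $b\in W$, each $\mu\in\Sigma$, and each binary string $\eta$ on the coordinates outside $J_b$.

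All routers except $t$ have capacity $1$. Each source is adjacent to its selectors, and each filter is adjacent to $t$. For every $ab\in\mathcal E$, selector $(a,\omega,\lambda)$ is adjacent to filter $(b,\omega_{-b},\pi_{ab}(\lambda))$.

There is one matrix for each $ab\in\mathcal E$ and $\zeta\in\{0,1\}^{J_b}$. It sends one unit to $t$ from each of the $2^{Km-m}$ sources $(a,\omega)$ with $\omega|_{J_b}=\zeta$.

Thus $2^m\le S\le2^{(1+\theta)m}$ and $n=2^{O_\epsilon(m)}$, so $S=n^{\Omega_\epsilon(1)}$. Put $\beta=2^{(1-2\theta)m}$. Then $\beta\ge S^{1-3\theta}\ge S^{1-\epsilon}$.

### 4.2 Proof of Theorem 3

**Claim 14** *If a labeling $\psi$ satisfies every edge, then $\mathsf{Opt}\le2$.*

**Proof:** Buy the sink, all sources, all selectors $(a,\omega,\psi(a))$ and all filters $(b,\eta,\psi(b))$. The cost is $2$. In matrix $(ab,\zeta)$, route $(a,\omega)$ through its purchased selector and then through filter $(b,\omega_{-b},\psi(b))$. The map $\omega\mapsto\omega_{-b}$ is injective on the sources of this matrix, so the paths meet only at $t$. □

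**Claim 15** *If a router set $H$ of cost at most $2\rho$ carries every matrix fractionally with congestion $\beta$, then some labeling satisfies at least a $1/(64\rho^2)$ fraction of the edges.*

**Proof:** Fix a matrix $(ab,\zeta)$. A simple path from $(a,\omega)$ to $t$ begins with a selector $(a,\omega,\lambda)$, followed by a filter $(b',\omega_{-b'},\pi_{ab'}(\lambda))$.

Suppose that $b'\ne b$. The coordinates in $J_b$ are fixed by $\zeta$, and those in $J_{b'}$ are erased. So $\omega_{-b'}$ takes at most $2^{Km-(2-\theta)m}$ values over the sources of the matrix. The total flow whose first filter has a type other than $b$ is therefore at most
$$\beta\,|W|\,|\Sigma|\,2^{Km-(2-\theta)m}\le2^{Km-m-1}.$$
This is half of the demand. Hence at least half of the sources send some flow whose first filter has type $b$.

For $\omega\in\Omega$, define the lists
$$L_\omega(a)=\{\lambda:(a,\omega,\lambda)\in H\},\qquad L_\omega(b)=\{\mu:(b,\omega_{-b},\mu)\in H\}.$$
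Choose $\omega\in\Omega$ and $ab\in\mathcal E$ uniformly and independently. Averaging the previous paragraph over $\zeta$, with probability at least $1/2$ the two lists contain a pair of labels satisfying $ab$.

By biregularity, $\mathbb E[|L_\omega(a)|+|L_\omega(b)|]=c(H)\le2\rho$. So with probability at least $1/4$, the lists contain a satisfying pair and have total size at most $8\rho$. The product of their sizes is then at most $16\rho^2$.

Now pick $\omega$ at random, and give every vertex with a nonempty list a uniformly random label from it. The expected fraction of satisfied edges is at least $1/(64\rho^2)$. □

For an unsatisfiable formula, every solution with congestion $\beta$ therefore costs at least $2^{r/2}/4$. For a satisfiable formula, $\mathsf{Opt}\le 2$.

Take $r=\lceil(\log M)^{1/\epsilon}\rceil$. Then $\log n=O_\epsilon(r\log M)=O_\epsilon(r^{1+\epsilon})$, so $\log^{1-\epsilon}n=o(r)$. An algorithm as in Theorem 3 would distinguish the two cases, since the cost and fractional congestion of its output can be checked by linear programming. The reduction takes quasi-polynomial time. This proves Theorem 3. □

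## A From Network Design to Energy Efficient Routing

We prove Theorem 4. Scale so that $q=1$, and hence $\sigma\ge1$. Impose the first two constraints of (2) on every matrix. Let $F^j_v$ be the resulting fractional load of router $v$ under $D_j$, and minimize
$$c\cdot x+\sum_jp_j\sum_v\xi_v\big(\sigma+(F_v^j)^\alpha\big).$$
This is a convex relaxation of the energy problem. Interpolating $\sigma+F^\alpha$ linearly between the loads $0,1,2,4,\dots$ overestimates it by a factor of at most $2^\alpha$. So linear programming finds a solution within a constant factor of the optimum.

Put $u_v^j=\max(1,F_v^j)$. Each $D_j$ is $(x,u^j)$-feasible, so we can round $x$ by Theorem 11. The links draw expected power $O(\log^7n)\,c\cdot x$ and have congestion $O(\log n)$.

Under $D_j$, router $v$ has load $O(\log n)\,u_v^j$. Since $\sigma\geq 1$, it draws power $O(\log^\alpha n)\,\xi_v(\sigma+(F_v^j)^\alpha)$. Summing over routers and matrices, and applying Markov's inequality to the link power, proves Theorem 4. □
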